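# A Short Proof of the Local Convergence of SMACOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Leeuw (2024) shows that SMACOF, with each iterate rotated to principal components, converges locally at a linear rate. The rate is the largest eigenvalue of the derivative of the Guttman transform that is not due to rotation. We prove this theorem by following one number, the distance from the iterate to the nearest rotation of the solution. Taylor's formula and geometric series then give both convergence and the exact rate. No attraction theorem and no formula for the derivative of the singular value decomposition is needed. The same argument shows that unmodified SMACOF converges to a single configuration, even if the solution has equal singular values.

## 1 Introduction

Least squares multidimensional scaling looks for an $n\times p$ *configuration* $X$ with a small value of the *stress* (Kruskal (1964))

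$$\sigma(X)=\frac12\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(X))^2 .$$

Here $d_{ij}(X)$ is the Euclidean distance between rows $i$ and $j$ of $X$. The *weights* $w_{ij}$ and *dissimilarities* $\delta_{ij}$ are non-negative, $n\geq2$, and as usual the graph of positive weights is connected.

Stress does not change when $X$ is rotated. For $p>1$ its minimizers are therefore not isolated, and the classical local theory of iterations does not apply to the SMACOF algorithm. De Leeuw (2024) modifies the algorithm so that the theory does apply. We treat the unmodified algorithm directly (Theorem 1), and obtain his result (Theorem 2) as a consequence.

## 2 Notation

We use the notation of De Leeuw (1977). With $e_i$ the unit vectors of $\mathbb R^n$ and $A_{ij}=(e_i-e_j)(e_i-e_j)'$, let

$$V=\sum_{i<j}w_{ij}A_{ij},\qquad B(X)=\sum_{i<j,\ d_{ij}(X)>0}w_{ij}\frac{\delta_{ij}}{d_{ij}(X)}A_{ij},\qquad \rho(X)=\sum_{i<j}w_{ij}\delta_{ij}d_{ij}(X).$$

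Configurations are taken to be column-centered. Because the weights are connected,

$$\langle X,Y\rangle=\operatorname{tr}X'VY,\qquad \eta(X)=\langle X,X\rangle^{1/2}$$

are an inner product and a norm on this space. A *rotation* is any orthogonal $p\times p$ matrix $K$, and $\eta(XK)=\eta(X)$. A configuration is *regular* if $d_{ij}(X)>0$ whenever $w_{ij}\delta_{ij}>0$.

The speed of a sequence with limit $X_\infty$ is measured by its *root convergence factor* (Ortega and Rheinboldt (1970), chapter 9)

$$R_1=\limsup_{k\to\infty}\ \eta(X^{(k)}-X_\infty)^{1/k}.$$

The root convergence factor of an *algorithm* at a point is the supremum of $R_1$ over all its sequences that converge to that point.

## 3 SMACOF

The *Guttman transform* and the SMACOF iterations (Guttman (1968), De Leeuw (1977)) are

$$\Gamma(X)=V^+B(X)X,\qquad X^{(k+1)}=\Gamma(X^{(k)}),$$

with $V^+$ the Moore–Penrose inverse. The transform ignores translations and has centered values. Centering thus loses nothing except $p$ zero eigenvalues of the derivative. The definitions give, for every rotation $K$ and all $X,Y$,

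$$\Gamma(XK)=\Gamma(X)K, \tag{1}$$

$$\langle\Gamma(X),Y\rangle=\sum_{i<j,\ d_{ij}(X)>0}w_{ij}\delta_{ij}\frac{\operatorname{tr}X'A_{ij}Y}{d_{ij}(X)}. \tag{2}$$

Let $X_*$ be a regular fixed point of $\Gamma$. Then $\Gamma$ is smooth near $X_*$, and we write $J=\mathcal D\Gamma(X_*)$. We need two facts about $J$, both known from De Leeuw (1988).

1. **(Symmetry)** $J$ is self-adjoint and positive semi-definite. Indeed, (2) says that near $X_*$ the map $\Gamma$ is the gradient, in our inner product, of the convex function $\rho$.
2. **(Rotation)** $J$ is the identity on $\mathcal T=\{X_*A: A'=-A\}$. To see this, differentiate $\Gamma(X_*e^{sA})=X_*e^{sA}$ at $s=0$.

The unit eigenvalues belonging to $\mathcal T$ are the *trivial* ones. There are $\frac12p(p-1)$ of them if $X_*$ has rank at least $p-1$, because a non-zero antisymmetric matrix has rank at least two. This includes the case of distinct singular values.

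The orthogonal complement $\mathcal N$ of $\mathcal T$ is invariant under $J$. Let $\kappa$ be the largest eigenvalue of $J$ on $\mathcal N$, that is, the largest non-trivial eigenvalue. Then

$$\eta(JY)\leq\kappa\,\eta(Y)\qquad\text{for all }Y\in\mathcal N. \tag{3}$$

## 4 Local Convergence of SMACOF

De Leeuw (1977) proves convergence of the stress values, but not of the configurations. De Leeuw (1988) identifies $\kappa$ as the rate, and De Leeuw (2024) repairs the argument. He computes the derivative of the rotation to principal components, finds a complete set of its eigenvectors, and then applies the attraction theorem of Ostrowski (1973) and the linear convergence theorem of Ortega and Rheinboldt (1970).

Convergence to a continuum of solutions is also familiar outside scaling. Álvarez and Durán (2013) treat iterations with an Abelian symmetry group by passing to a quotient manifold. The hypothesis $\kappa<1$ is a Morse–Bott condition on stress. Rebjock and Boumal (2023) relate such conditions to Łojasiewicz inequalities, and Feng, Henning, and Tang (2026) obtain sharp rates from one for the Gross–Pitaevskii problem.

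Our proof uses none of these results, but it borrows two ideas. Contracting the distance to the nearest rotation of the solution is standard in phase retrieval and low-rank recovery (Candès, Li, and Soltanolkotabi (2015), Tu et al. (2016)). Dividing a recursion by the powers of its multiplier goes back to Koenigs (1884); see Milnor (2006), section 8.

**Theorem 1.** *Let $X_*$ be a regular fixed point of $\Gamma$ with $\kappa<1$.*

1. **(Convergence)** *If $X^{(0)}$ is close enough to a rotation of $X_*$, then the SMACOF iterates converge to a rotation of $X_*$, and $R_1\leq\kappa$.*
2. **(Rate)** *If $Z$ is not orthogonal to the eigenspace of $J$ for $\kappa$, then the start $X^{(0)}=X_*+tZ$ gives $R_1=\kappa$ for all sufficiently small $t\neq0$.*

So the rate is exactly $\kappa$ from almost every direction. Some starts have to be excluded, because every positive multiple of $X_*$ reaches $X_*$ in one step.

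*Proof.* Fix $\theta$ with $\kappa<\theta<1$, taking $\theta^2<\kappa$ if $\kappa>0$. By Taylor's formula there are $c,r>0$ with $\kappa+cr\leq\theta$ and

$$\eta(\Gamma(X_*+Y)-X_*-JY)\leq c\,\eta^2(Y)\qquad\text{if }\eta(Y)\leq r. \tag{4}$$

We follow the quantity

$$\epsilon_k=\min_{K'K=I}\eta(X^{(k)}K-X_*).$$

*Convergence.* Suppose $\epsilon_k\leq r$. Let $K$ attain the minimum and put $Y=X^{(k)}K-X_*$. For antisymmetric $A$ the function $\eta^2(X^{(k)}K-X_*e^{sA})$ is smallest at $s=0$, so $\langle Y,X_*A\rangle=0$. Thus $Y\in\mathcal N$. Since $X^{(k+1)}K=\Gamma(X_*+Y)$, inequalities (3) and (4) give

$$\epsilon_{k+1}\leq\eta(X^{(k+1)}K-X_*)\leq(\kappa+c\epsilon_k)\epsilon_k\leq\theta\epsilon_k. \tag{5}$$

Both $X^{(k)}K$ and $X^{(k+1)}K$ are therefore within $\epsilon_k$ of $X_*$, and so

$$\eta(X^{(k+1)}-X^{(k)})\leq2\epsilon_k. \tag{6}$$

If $\epsilon_0\leq r$, then by induction (5) and (6) hold for all $k$, and $\epsilon_k\leq\theta^k\epsilon_0$. The steps are summable, so the iterates have a limit $X_\infty$. This limit is a rotation of $X_*$ because $\epsilon_k\to0$, and summing (6) gives

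$$\epsilon_k\leq\eta(X^{(k)}-X_\infty)\leq\frac{2\epsilon_k}{1-\theta}. \tag{7}$$

Hence $R_1=\limsup\epsilon_k^{1/k}$. This is at most $\kappa$, because the factor $\kappa+c\epsilon_k$ in (5) tends to $\kappa$.

*Rate.* We may assume $\kappa>0$. Choose $U$ with $JU=\kappa U$, $\eta(U)=1$, and $\langle Z,U\rangle\neq0$. Order symbols refer to $t\to0$ and are uniform in $k$.

Write $X_\infty=X_*K_t$ with $K_t$ a rotation. Since $\epsilon_0=O(t)$, we have $X_*K_t\to X_*$ by (7). By compactness, $K_t$ is within $o(1)$ of a rotation $M_t$ with $X_*M_t=X_*$. Replacing $K_t$ by $M_t'K_t$, we may assume $K_t\to I$.

The errors $E_k=X^{(k)}K_t'-X_*$ are $O(t\theta^k)$ by (7). By (1) and (4) they satisfy $E_{k+1}=JE_k+O(t^2\theta^{2k})$. As $J$ is self-adjoint, the numbers $a_k=\langle E_{k+1}-E_k,U\rangle$ satisfy

$$a_{k+1}=\kappa a_k+O(t^2\theta^{2k}). \tag{8}$$

Also $X^{(1)}-X^{(0)}=t(J-I)Z+O(t^2)$, so

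$$a_0=\langle(X^{(1)}-X^{(0)})K_t',U\rangle=t(\kappa-1)\langle Z,U\rangle+o(t).$$

Divide (8) by $\kappa^{k+1}$ and sum. Because $\theta^2<\kappa$, the result is

$$\kappa^{-k}a_k=a_0+O(t^2)=t(\kappa-1)\langle Z,U\rangle+o(t).$$

For each small $t\neq0$ this stays away from zero as $k$ varies. But $|a_k|\leq2\epsilon_k$ by (6), and thus $R_1\geq\kappa$. $\square$

## 5 Modified SMACOF

Rotation to principal components is the map $\Pi(X)=XL$, where the rotation $L$ makes $L'X'XL$ diagonal with non-increasing diagonal. The algorithm *mSMACOF* is

$$\tilde X^{(k+1)}=\Pi(\Gamma(\tilde X^{(k)})),\qquad \tilde X^{(0)}=X^{(0)}.$$

Suppose $X_*$ has distinct singular values. By (1), rotating $X_*$ gives a regular fixed point with the same $\kappa$, so we may assume $\Pi(X_*)=X_*$. Eigenvectors for simple eigenvalues depend smoothly on the matrix, by the implicit function theorem. Near $X_*$ we can therefore write $\Pi(X)=XL(X)$, with $L$ smooth and $L(X_*)=I$.

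This involves a choice of column signs, which any convergence statement requires. We always give each column of $\Pi(X)$ a non-negative inner product with the same column of $X_*$. If the last column of $X_*$ is zero, this leaves one sign open. That sign has no effect on $\eta(\Pi(X)-X_*)$ and we disregard it, using the smooth choice for derivatives.

**Theorem 2 (De Leeuw (2024)).** *Let $X_*=\Pi(X_*)$ be a regular fixed point of $\Gamma$ with distinct singular values and $\kappa<1$.*

1. **(Equivalence)** *For $k\geq1$ the iterate $\tilde X^{(k)}$ is $X^{(k)}$ rotated to principal components, and the two have the same stress.*
2. **(Convergence)** *If $X^{(0)}$ is close enough to a rotation of $X_*$, then $\tilde X^{(k)}$ converges to $X_*$, which is the SMACOF limit rotated to principal components.*
3. **(Rate)** *From any such start SMACOF and mSMACOF have the same $R_1$. The root convergence factor of mSMACOF at $X_*$ equals $\kappa$.*

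*Proof.* By (1) and induction, $\tilde X^{(k)}$ is a rotation of $X^{(k)}$. For $k\geq 1$ it is in principal components form, which proves the first statement.

Near $X_*$ the map $\Pi$ has a Lipschitz constant $C$. If $K$ attains the minimum in $\epsilon_k$, then for $k\geq1$

$$\epsilon_k\leq\eta(\tilde X^{(k)}-X_*)=\eta(\Pi(X^{(k)}K)-\Pi(X_*))\leq C\epsilon_k.$$

Together with (7) this gives convergence to $X_*=\Pi(X_\infty)$ and equality of the two values of $R_1$.

Finally, any mSMACOF sequence converging to $X_*$ eventually comes close enough for this argument, and dropping initial terms does not change $R_1$. By Theorem 1, all such sequences have $R_1\leq\kappa$ and some have $R_1=\kappa$. $\square$

De Leeuw also states the hypotheses and the rate in terms of $\Pi\Gamma$ instead of $\Gamma$. The next two observations, not used above, show that the two formulations agree.

1. **(Fixed points)** *A fixed point $X$ of $\Pi\Gamma$ is a fixed point of $\Gamma$.* By (2) and Cauchy–Schwarz, $G=\Gamma(X)$ satisfies $\langle G,Y\rangle\leq\rho(Y)$ for all $Y$, with equality at $Y=X$. Since $G$ is a rotation of $X$, we get $\langle G,X\rangle=\rho(X)=\rho(G)\geq\eta^2(G)=\eta^2(X)$. Hence $\eta^2(G-X)\leq0$.

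2. **(Eigenvalues)** *Whatever the value of $\kappa$, the eigenvalues of $\mathcal D(\Pi\Gamma)(X_*)$ are those of $J$, with the $\frac12p(p-1)$ trivial ones replaced by zeros.* This derivative is $PJ$, with $P=\mathcal D\Pi(X_*)$. From $\Pi(X_*e^{sA})=X_*$ we see that $P$ vanishes on $\mathcal T$. From $L'L=I$ we see that $\mathcal DL(X_*)[Y]$ is antisymmetric, so $PY-Y=X_*\mathcal DL(X_*)[Y]$ lies in $\mathcal T$ for all $Y$. Thus $PJ$ is block triangular on $\mathcal T\oplus\mathcal N$, with diagonal blocks $0$ and $J|_{\mathcal N}$.

## 6 Examples

We use the numerical eigenvalues reported by De Leeuw (2024). For the Ekman color data in two dimensions $\kappa\approx0.5385$, and for the De Gruijter party data in three dimensions $\kappa\approx0.9655$. By Theorem 1 these are also the rates at which the unrotated configurations converge.

Now append two zero columns to the Ekman solution $X$. This gives a regular fixed point in four dimensions with two equal singular values, so Theorem 2 does not apply. Perturbing the new columns leaves the distances unchanged to first order, and $J$ acts on each of them as $V^+B(X)$. The leading eigenvalues of this matrix are $1$, $1$, and $0.9235$. The first two belong to the columns of $X$ and give directions in $\mathcal T$. So Theorem 1 still applies, with $\kappa\approx0.9235$.

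## 7 Conclusion

When the error is measured from the nearest rotation of the solution, it is orthogonal to the directions that carry the trivial eigenvalues. Inequality (5) then gives convergence of SMACOF itself, and mSMACOF inherits both convergence and rate because $\Pi$ is locally Lipschitz. Distinct singular values matter only in that last step. As in De Leeuw (2024), the result is local and does not cover fixed points that are not regular or that have $\kappa\geq1$.

## References

Álvarez, J., and A. Durán. 2013. "Numerical Resolution of Algebraic Equations with Symmetries." arXiv:1310.3357.

Candès, E. J., X. Li, and M. Soltanolkotabi. 2015. "Phase Retrieval via Wirtinger Flow: Theory and Algorithms." *IEEE Transactions on Information Theory* 61: 1985–2007.

De Leeuw, J. 1977. "Applications of Convex Analysis to Multidimensional Scaling." In *Recent Developments in Statistics*, edited by J. R. Barra et al., 133–45. North-Holland.

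De Leeuw, J. 1988. "Convergence of the Majorization Method for Multidimensional Scaling." *Journal of Classification* 5: 163–80.

De Leeuw, J. 2024. "Convergence of SMACOF." arXiv:2407.12945.

Feng, Z., P. Henning, and Q. Tang. 2026. "Structure and Symmetry of the Gross–Pitaevskii Ground-State Manifold." arXiv:2603.28174.

Guttman, L. 1968. "A General Nonmetric Technique for Finding the Smallest Coordinate Space for a Configuration of Points." *Psychometrika* 33: 469–506.

Koenigs, G. 1884. "Recherches sur les intégrales de certaines équations fonctionnelles." *Annales scientifiques de l'École Normale Supérieure* (3) 1, supplement: 3–41.

Kruskal, J. B. 1964. "Multidimensional Scaling by Optimizing Goodness of Fit to a Nonmetric Hypothesis." *Psychometrika* 29: 1–27.

Milnor, J. 2006. *Dynamics in One Complex Variable*. 3rd ed. Princeton University Press.

Ortega, J. M., and W. C. Rheinboldt. 1970. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press.

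Ostrowski, A. M. 1973. *Solution of Equations in Euclidean and Banach Spaces*. Academic Press.

Rebjock, Q., and N. Boumal. 2023. "Fast Convergence to Non-Isolated Minima: Four Equivalent Conditions for $C^2$ Functions." arXiv:2303.00096.

Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. 2016. "Low-Rank Solutions of Linear Matrix Equations via Procrustes Flow." arXiv:1507.03566.
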